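\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{A Short Proof of the Null Limit of a Specification Test for the Quantile Autoregression with Estimated Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{phella}, the Gaussian null limit of a specification test for quantile autoregressions with estimated factors. We replace the indicator function by a steep ramp, after which one moment bound and Kolmogorov's continuity criterion deliver tightness and control both parameter and factor estimation error. No entropy condition and no earlier limit theorem for quantile processes or principal components is used. The published statement omits conditions on which its proof relies. We make these explicit, and show by example that the statement is false if they are left out.
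\end{abstract}

\section{Introduction}
The quantile autoregression (QAR) of \citet{kx} describes how the whole conditional distribution of a series responds to its past. When many other predictors are available, it is natural to summarise them by a few principal components, as in \citet{sw}, and to ask whether these belong in the model. \citet{phella} addresses this question with two tests of the \citet{bierens} type, one for the QAR and one for its factor-augmented version (FA-QAR). Theorem 1 of that paper states that the underlying empirical processes have a Gaussian limit which is unaffected by the estimation of the factors.

For observed regressors, the limit is due to \citet{ev}, who treat the coefficient curve as an element of a function class and impose a bracketing entropy condition. Related results for weighted residual empirical processes are obtained through specially constructed chaining arguments by \citet{ko} and \citet{bjn}. More recently, \citet{hllp} and \citet{ls} have studied tests of conditional quantile restrictions with estimated parameters. With latent factors, an unknown vector is estimated at every date. To deal with this, \citet{phella} splits each of three remainders into four double sums and bounds them in turn. That argument asserts stochastic equicontinuity for the indicators containing estimated factors, and then invokes two theorems of \citet{ev}.

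Our contribution has two parts. Firstly, we replace this entire argument, including the imported theorems, by two short lemmas. One splits the factor estimation error into a part with a predictable envelope and a much smaller remainder. The other rests on the observation that, once the indicator is replaced by a ramp of width $1/T$, the centred process has increments of order $\delta^{1/3}$ over a distance $\delta$, in every $L^r$, at every scale and uniformly in $T$. Kolmogorov's criterion for continuous processes then applies as it stands. This one bound gives tightness, handles the estimated coefficients and the random rotation of the factors, counts the indicators altered by factor estimation, and removes the ramp itself.

Secondly, we clarify the hypotheses. The original proof uses $T/N\to0$, identifies the factors with their rotation, differentiates the weight and the conditional distribution function, and treats the factor estimation error as exogenous. None of this appears in the statement of the theorem, which is false as printed. We collect the missing conditions in Assumption K and prove the whole conclusion, for both tests and uniformly in both indices, at the rate $T/N\to0$ of the original proof.

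Several ingredients are borrowed. The treatment of principal components through matrix norms, and our choice of rotation, follow \citet{bn20,bn23}. Lipschitz approximations of indicators are used for dependent empirical processes by \citet{ddv}, in combination with their own chaining. Indexing by a coefficient vector in place of a coefficient curve is familiar from the independent case \citep{acf}. The exponential supermartingale is that of \citet{freedman}, and the covering argument for the drift is that of \citet{jennrich}.

Section 2 sets out the statistics, the assumptions and the results. Section 3 gives two designs in which the printed statement fails, and Section 4 concludes. All proofs are in the Appendix.

\section{The Framework}
\subsection{Test Statistics}
An $N\times1$ vector of predictors, observed at $t=0,\dots,T-1$, follows the model
\begin{align}
X_t=\Lambda F_t+e_t
\end{align}
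with a fixed number $k$ of factors. Stacking dates in rows gives $X=F\Lambda'+e$. Let the columns of $\hat\Lambda$ be the $k$ leading eigenvectors of $X'X$, scaled so that $\hat\Lambda'\hat\Lambda/N=\Id$. The estimated factors and the associated rotation are\footnote{The normalisation $\hat F'\hat F/T=\Id$ is covered as well. It multiplies $\hat F$ and $H$ by the matrix $V^{-1/2}=O_p(1)$ in the proof of Lemma A.1, which leaves that lemma intact.}
\begin{align*}
\hat F=X\hat\Lambda/N,\qquad H=\Lambda'\hat\Lambda/N .
\end{align*}

For a scalar series $y_t$, let $Y_{t-1}=(1,y_{t-1},\dots,y_{t-p})'$ and $I_{t-1}=(Y_{t-1}',F_{t-1}')'\in\mathbb R^d$. The regressor is $Z_{t-1}=Y_{t-1}$ for the QAR ($j=1$) and $Z_{t-1}=I_{t-1}$ for the FA-QAR ($j=2$). Substituting $\hat F_{t-1}$ for $F_{t-1}$ gives $\hat I_{t-1}$ and $\hat Z_{t-1}$. With $\mathcal T\subset(0,1)$ compact, the null hypothesis is that, for some coefficient curve $\theta$,
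\begin{align}
H_{0,j}:\quad E[\psi_t(\tau)\mid I_{t-1}]=0\ \text{ for all }\tau\in\mathcal T,\qquad
\psi_t(\tau)=\one\big(y_t\le Z_{t-1}'\theta(\tau)\big)-\tau .
\end{align}
Given an estimator $\hat\theta_T$ and a bounded Borel map $\Phi:\mathbb R^d\to\mathbb R^d$, the tests are based on
\begin{align}
S_{j,T}(\xi,\tau)=T^{-1/2}\sum_{t=1}^T\Big[\one\big(y_t\le\hat Z_{t-1}'\hat\theta_T(\tau)\big)-\tau\Big]\exp\big(\xi'\Phi(\hat I_{t-1})\big).
\end{align}
As in the original theorem, $\xi$ ranges over a compact set $\Upsilon\subset\mathbb R^d$.

Since $\hat F_t$ estimates $H'F_t$, the coefficients must be rotated before they are compared with $\theta$. We put $\tilde\theta_T=\hat\theta_T$ if $j=1$, and $\tilde\theta_T=(\hat\theta_{1,T}',(H\hat\theta_{2,T})')'$ if $j=2$, where $\hat\theta_{2,T}$ is the coefficient on $\hat F_{t-1}$. For a $k\times k$ matrix $h$ we also write
\begin{align*}
w_t(\xi,h)=\exp\big(\xi'\Phi(Y_{t-1},h'F_{t-1})\big).
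\end{align*}

\subsection{Assumptions}
We denote the Frobenius norm by $\Vert\cdot\Vert$, the spectral norm by $\Vert\cdot\Vert_2$, and generic constants by $C$. Let $\mathcal F_t=\sigma(y_s,F_s:s\le t)$ and $\mathcal G_t=\sigma(\mathcal F_t,X_0,\dots,X_t)$. We keep the lettering of Assumptions A--J in \citet{phella}, but state only the parts that we use. Assumptions A--E concern the panel and are listed in the Appendix.

\textbf{Assumption G: Dynamics}

\quad 1. The process $(y_t,F_t')'$ is strictly stationary and ergodic, with $E\Vert I_0\Vert^2<\infty$. Under $H_{0,j}$, $E[\psi_t(\tau)\mid\mathcal F_{t-1}]=0$ for every $\tau\in\mathcal T$.

\quad 2. The curve $\theta$ is continuous, and $Z_{t-1}'\theta(\tau)$ is a.s.\ non-decreasing in $\tau$.\footnote{The moment condition follows from the original Assumptions A and H3. Continuity follows from the original H2, because $b\mapsto E|Z_0'b|$ is a norm when $E[Z_0Z_0']$ is positive definite.}

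\textbf{Assumption J: The estimator}

The process $Q_T(\tau)=\sqrt T\big(\theta(\tau)-\tilde\theta_T(\tau)\big)$ converges weakly, in the supremum norm, to a tight Gaussian process $Q$. For some non-random matrices $A(\tau)$,
\begin{align*}
Q_T(\tau)=A(\tau)\,T^{-1/2}\sum_{t=1}^T\psi_t(\tau)Z_{t-1}+o_p(1).
\end{align*}

The original assumption has $A(\tau)=M^{-1}/q(\tau)$, where $M=E[Z_0Z_0']$ and $q(\tau)$ is the error density at its $\tau$th quantile. We have reversed the sign in the definition of $Q_T$, as the printed covariance formula requires. Either sign of $A$ is allowed.

\textbf{Assumption K: Conditions implicit in the original proof}

\quad 1. $N,T\to\infty$ with $T/N\to0$.

\quad 2. $H\xrightarrow{p}\Id$, and $\Phi$ is uniformly Lipschitz in its last $k$ arguments.

\quad 3. Given $\mathcal F_{t-1}$, $y_t$ has a density $f_{t-1}$ with $E\sup_y f_{t-1}(y)^2<\infty$. For each $\tau\in\mathcal T$, it is a.s.\ continuous at $Z_{t-1}'\theta(\tau)$. We take a stationary version.

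\quad 4. If $j=2$, then either (a) given $\mathcal G_{t-1}$, $y_t$ has a density whose supremum has second moment at most $C$, or (b) $T^{3/2}/N\to0$.

Each item corresponds to a step in the proof of Lemma 1 of \citet{phella}. That proof ends by treating a term of order $\sqrt T/\min\{\sqrt N,T\}$ as negligible, which is K1. It identifies $H'F_t$ with $F_t$ and takes the gradient of the weight to be bounded, for which we substitute K2. Whenever $H$ has a non-random invertible limit, as under the usual identification conditions \citep{bai,bn20}, the first half of K2 is a normalisation of $F_t$.

The same proof expands the conditional distribution function, with a derivative that is taken to be square integrable at random intermediate points. K3 is our precise version of this requirement. In the QAR and FA-QAR models, $f_{t-1}$ is simply the density of $y_t$ given $I_{t-1}$. Lastly, the proof centres an indicator as though the factor estimation error carried no information about $y_t$. If the past of the panel adds no information about $y_t$ to $\mathcal F_{t-1}$, then K4(a) already follows from K3.

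We do not use the original Assumption F, the lower density bound G3, the remaining parts of Assumption H, or the entropy condition in Assumption I.

\subsection{Asymptotic null distribution}
The first result removes the factor estimation error.

\textbf{Lemma 1:} Under $H_{0,j}$ and Assumptions A--E, G, J and K, uniformly on $\Upsilon\times\mathcal T$,
\begin{align}
S_{j,T}(\xi,\tau)=T^{-1/2}\sum_{t=1}^T\Big[\one\big(y_t\le Z_{t-1}'\tilde\theta_T(\tau)\big)-\tau\Big]w_t(\xi,H)+o_p(1).\label{eq:lemma}
\end{align}

To describe the effect of estimating $\theta$, write $\nu=(\xi,\tau)$ and define
\begin{align*}
S^0_T(\nu)=T^{-1/2}\sum_{t=1}^T\psi_t(\tau)w_t(\xi,\Id),\qquad
G(\nu)=E\big[w_1(\xi,\Id)\,f_0(Z_0'\theta(\tau))\,Z_0\big].
\end{align*}

\textbf{Theorem 1:} Under $H_{0,j}$ and Assumptions A--E, G, J and K, uniformly on $\Upsilon\times\mathcal T$,
\begin{align}
S_{j,T}(\nu)=S_T^0(\nu)-G(\nu)'Q_T(\tau)+o_p(1).\label{eq:expansion}
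\end{align}
The pair $(S^0_T,Q_T)$ converges weakly to a centred Gaussian pair $(S_{j,\infty},Q)$. Hence $S_{j,T}$ converges weakly in $\ell^\infty(\Upsilon\times\mathcal T)$ to $S_j=S_{j,\infty}-G'Q$, and $\sup|S_{j,T}|\xrightarrow{d}\sup|S_j|$. The covariance function of $S_j$ is
\begin{align}
\begin{split}
Cov(\nu_1,\nu_2)={}&Cov_\infty(\nu_1,\nu_2)+G(\nu_1)'Cov_Q(\tau_1,\tau_2)G(\nu_2)\\
&-E\big[S_{j,\infty}(\nu_1)G(\nu_2)'Q(\tau_2)\big]-E\big[G(\nu_1)'Q(\tau_1)S_{j,\infty}(\nu_2)\big],
\end{split}\label{eq:cov}
\end{align}
where\footnote{The original has $\xi_1-\xi_2$ in $Cov_\infty$, which belongs to complex exponential weights. For real weights the sign is positive, as the case $\nu_1=\nu_2$ shows.}
\begin{align*}
Cov_\infty(\nu_1,\nu_2)&=(\min\{\tau_1,\tau_2\}-\tau_1\tau_2)\,E\exp\big((\xi_1+\xi_2)'\Phi(I_0)\big),\\
Cov_Q(\tau_1,\tau_2)&=(\min\{\tau_1,\tau_2\}-\tau_1\tau_2)\,A(\tau_1)MA(\tau_2)'.
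\end{align*}

The null limits of the Cram\'er--von Mises and Kolmogorov--Smirnov functionals of $S_{j,T}$ follow by continuous mapping.

\section{The Role of the Implicit Conditions}
This section is not needed for Theorem 1. It shows that Assumptions A--J alone do not imply the conclusion.

Take $p=0$, $k=1$ and $\mathcal T=\{1/2\}$. Let $F_t$ be i.i.d.\ uniform on $\{-1,0,1\}$, and let $\epsilon_t$ be an independent i.i.d.\ sequence with standard normal density $\varphi$. Let $\Phi$ apply $\arctan$ to each coordinate and fix $\xi=(0,1)'$, so that the weight is $w(x)=\exp(\arctan x)$ evaluated at the factor. All loadings equal one and $e_{it}=\eta_t$ for every $i$, where $\eta_t$ is a triangular array. Then $X$ has rank one, $H=1$ and $\hat F_t=F_t+\eta_t$. The estimator is the feasible median regression of $y_t$ on $\hat Z_{t-1}$. We consider two cases.

\textit{Case 1} ($j=1$). Let $T/N\to c\in(0,\infty)$, $y_t=\epsilon_t$ and $\eta_{t-1}=\epsilon_t/\sqrt N$.

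\textit{Case 2} ($j=2$). Let $T/N\to0$ and $N/T^{3/2}\to0$. Choose $\beta_T$ with $\sqrt T\beta_T\to\infty$ and $N\beta_T/T\to0$. With $g(x)=x^2-2/3$, let
\begin{align*}
y_t=F_{t-1}+\epsilon_t,\qquad \eta_{t-1}=T^{-1/2}g(F_{t-1})\one(|\epsilon_t|\le\beta_T).
\end{align*}

\textbf{Proposition 1:} Both cases satisfy $H_{0,j}$, the original Assumptions A--I, Assumption J with $A=M^{-1}/\varphi(0)$, and K2--K3. Nevertheless, $S_{j,T}(\xi,1/2)$ has a normal limit with non-zero mean. The mean is $-\sqrt c\,\varphi(0)E[w'(F_0)]$ in Case 1 and $\frac29\varphi(0)(\cosh(\pi/4)-1)$ in Case 2.

Thus K1 cannot be relaxed to $N\ge T$, K4 cannot be dropped, and the exponent in K4(b) cannot be lowered. Nor is it enough for $\Phi$ to be Borel, bounded and one-to-one. In the design of Case 1 with $N=T^2$, Theorem 1 gives the limiting variance $Var(w(F_0))/4$. Redefining $\arctan$ to equal $2$ at the point $1$ changes this expression, but it does not change the statistic, since $\hat F_t\ne1$ a.s.

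\section{Conclusion}
The null limit of both specification tests follows from one matrix identity for principal components and one moment bound for a ramp-smoothed martingale. The argument needs no rate of convergence for the rotation and no restriction on a class of coefficient curves. It also separates the two tests. For the QAR, $T/N\to0$ makes the factor estimation error negligible however it is related to $y_t$. For the FA-QAR at the same rate, the past of the panel must not locate $y_t$ too precisely.

\section{Appendix A}
\subsection{Assumptions on Latent Factors}
The following are consequences of the assumptions with the same letters in \citet{phella}. These are taken from \citet{bai}, and as there, the loadings are non-random. The bounds are uniform in $s,t,N,T$, and the errors may form a triangular array.

\textbf{Assumption A:} $F'F/T$ converges in probability to a positive definite matrix.

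\textbf{Assumption B:} The rows of $\Lambda$ are bounded, and $\Lambda'\Lambda/N$ has a positive definite limit.

\textbf{Assumption C:} $\sum_{i,l}|E[e_{it}e_{lt}]|\le CN$ and $Var(e_s'e_t)\le CN$.

\textbf{Assumption D:} $E\Vert e'F\Vert^2\le CNT$.

\textbf{Assumption E:} $\sum_s|E[e_s'e_t]|\le CN$.

\subsection{Theorems \& Proofs}
Sums run over $t=1,\dots,T$. Processes $W_T$ are \emph{stochastically equicontinuous} if $\sup_{\Vert u-v\Vert\le\delta_T}|W_T(u)-W_T(v)|=o_p(1)$ for every sequence $\delta_T\to0$. Apart from the ergodic theorem, Weyl's inequality for singular values and the basic theory of weak convergence \citep[Sections 1.4--1.5]{vw}, we use two classical results.

\textit{Kolmogorov's criterion} \citep[Corollary 16.9]{kallenberg}. Continuous processes $W_T$ on a compact box in $\mathbb R^n$ are stochastically equicontinuous if $\sup_TE|W_T(u)-W_T(v)|^r\le C\Vert u-v\Vert^{n+\alpha}$ for some $r,\alpha>0$.

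\textit{Martingale central limit theorem} \citep{billingsley}. If $\zeta_t$ is a stationary, ergodic, square integrable martingale difference sequence, then $T^{-1/2}\sum\zeta_t\xrightarrow{d}N(0,E\zeta_1^2)$.

\medskip
\textbf{Lemma A.1:} Let Assumptions A--E and K1 hold, and put $a_t=\Vert\Lambda'e_{t-1}\Vert/N$. There are $\kappa_T=O_p(1)$ and $r_t\ge0$ such that
\begin{align*}
\Vert\hat F_{t-1}-H'F_{t-1}\Vert\le\kappa_Ta_t+r_t,\qquad \sum a_t^2=O_p(T/N),\qquad \sum r_t^2=o_p(T^{-1/2}).
\end{align*}
In particular, $\Vert\hat F-FH\Vert=o_p(1)$.

\textbf{Proof.} Assumptions B and C give $Ea_t^2\le C/N$. Let $\omega=\Vert e\Vert_2/\sqrt N$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so E and C give
\begin{align*}
N\omega^2\le\Vert E[ee']\Vert_2+\Vert ee'-E[ee']\Vert=O_p(N+T\sqrt N).
\end{align*}
By K1, $\omega=o_p(T^{1/4})$. Let $V$ be the diagonal matrix of the $k$ largest eigenvalues of $X'X/(NT)$. By A and B, the $k$th singular value of $F\Lambda'/\sqrt{NT}$ has a positive limit, whereas $\Vert e\Vert_2/\sqrt{NT}=o_p(1)$. Weyl's inequality yields $V^{-1}=O_p(1)$.

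By definition, $\Delta:=\hat F-FH=e\hat\Lambda/N$. Thus $\Vert\Delta\Vert\le\sqrt k\,\omega$, and since $\Vert H\Vert\le C$, also $\Vert\hat F\Vert=O_p(\sqrt T)$. Substituting the eigenvector equation $\hat\Lambda=X'\hat FV^{-1}/T$ gives
\begin{align*}
\Delta=\frac{e\Lambda}{N}\,\frac{F'\hat F}{T}V^{-1}+R,\qquad R=\frac{e\,(e'FH+e'\Delta)}{NT}V^{-1}.
\end{align*}
By D, $\Vert R\Vert\le O_p(1)(\omega/\sqrt T+\omega^3/T)=o_p(T^{-1/4})$. Take $\kappa_T=\Vert F'\hat FV^{-1}/T\Vert$, and let $r_t$ be the norm of the $t$th row of $R$.\done

\medskip
In the next lemma, $y_t$ is adapted to a filtration $\mathcal H_t$, and $E_{t-1}$ denotes expectation given $\mathcal H_{t-1}$, computed by integrating against the conditional density of $y_t$. A variable dated $t$ is \emph{predictable} if it is $\mathcal H_{t-1}$-measurable. The filtration and all variables may depend on $T$.

\textbf{Lemma A.2:} Let $U\subset\mathbb R^n$ be a fixed compact box. Let $w_t(u)$, $m_t(u)$ and $L_t\ge1$ be predictable, with $|w_t|\le C$ and $\sum L_t^2=O_p(T)$. Suppose that $L_t$ bounds the Lipschitz constants of $w_t$ and $m_t$ on $U$, and the density of $y_t$ given $\mathcal H_{t-1}$. Then:

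\quad ($i$) $W_T(u)=T^{-1/2}\sum w_t(u)\,(1-E_{t-1})\one(y_t\le m_t(u))$ is stochastically equicontinuous.

\quad ($ii$) If $b_t\ge0$ is predictable and $\sum b_t^2=o_p(1)$, then
\begin{align*}
\sup_{u\in U}\sum\one\big(|y_t-m_t(u)|\le b_t\big)=o_p(\sqrt T).
\end{align*}

\textbf{Proof.} Let $\chi$ equal $0$ on $(-\infty,-1/T]$, equal $1$ on $[0,\infty)$, and be linear in between. Define the continuous process
\begin{align*}
\bar W_T(u)=T^{-1/2}\sum w_t(u)\,(1-E_{t-1})\chi(m_t(u)-y_t).
\end{align*}

\textit{Step 1: $\bar W_T$ is stochastically equicontinuous.} Delete the dates $t$ at which $\sum_{s\le t}L_s^2>BT$. The deletion is predictable, and the probability that it has any effect is uniformly small when the constant $B$ is large. It therefore suffices to treat the remaining dates with $B$ fixed.

Let $\delta=\Vert u-v\Vert>0$ and $D_t=w_t(u)\chi(m_t(u)-y_t)-w_t(v)\chi(m_t(v)-y_t)$. Since $\chi$ is $T$-Lipschitz and $L_t\le\sqrt{BT}$,
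\begin{align*}
|D_t|\le C\min\{1,T^{3/2}\delta\}\le C\sqrt T\,\delta^{1/3}.
\end{align*}
Since $\int|\chi(x-y)-\chi(x'-y)|\,dy=|x-x'|$ and the density is at most $L_t$,
\begin{align*}
E_{t-1}D_t^2\le CE_{t-1}|D_t|\le CL_t^2\,\delta .
\end{align*}
As $\delta$ is bounded, the martingale differences $\mu_t=T^{-1/2}(1-E_{t-1})D_t$ satisfy
\begin{align*}
|\mu_t|\le\sigma,\qquad\sum E_{t-1}\mu_t^2\le\sigma^2,\qquad\text{with }\sigma=C\delta^{1/3}.
\end{align*}
The inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ shows that $\exp\{\sum_{s\le t}(\pm\mu_s/\sigma-E_{s-1}\mu_s^2/\sigma^2)\}$ is a supermartingale. Hence $E\exp(\pm\sum\mu_t/\sigma)\le3$, and for every positive integer $r$,
\begin{align*}
E|\bar W_T(u)-\bar W_T(v)|^r=E\Big|\sum\mu_t\Big|^r\le6\,r!\,\sigma^r=C_r\Vert u-v\Vert^{r/3}.
\end{align*}
Kolmogorov's criterion applies with $r>3n$.

\textit{Step 2: proof of ($ii$).} Put $c_t=b_t+1/T$, so that $\sum c_t^2=o_p(1)$ and
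\begin{align*}
\one\big(|y_t-m_t(u)|\le b_t\big)\le\chi(m_t(u)+c_t-y_t)-\chi(m_t(u)-c_t-y_t).
\end{align*}
The conditional means of the right-hand side add up to at most $2\sum L_tc_t$, which is $o_p(\sqrt T)$ by the Cauchy--Schwarz inequality. For the centred part, apply Step 1 on $U\times[-1,1]$ with unit weights, thresholds $m_t(u)+s\sqrt Tc_t$ and bounds $L_t+\sqrt Tc_t$. The centred sum is $\sqrt T$ times the increment of that process between $(u,-T^{-1/2})$ and $(u,T^{-1/2})$. It is therefore $o_p(\sqrt T)$ uniformly in $u$.

\textit{Step 3: proof of ($i$).} We have $0\le\chi(m_t(u)-y_t)-\one(y_t\le m_t(u))\le\one(|y_t-m_t(u)|\le1/T)$, and the last term has conditional mean at most $2L_t/T$. Part ($ii$) with $b_t=1/T$ gives $\sup_U|W_T-\bar W_T|=o_p(1)$.\done

\medskip
\textbf{Proof of Lemma 1.} By K2, replacing $\exp(\xi'\Phi(\hat I_{t-1}))$ with $w_t(\xi,H)$ changes $S_{j,T}$ by at most
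\begin{align*}
CT^{-1/2}\sum\Vert\hat F_{t-1}-H'F_{t-1}\Vert\le C\Vert\hat F-FH\Vert=o_p(1).
\end{align*}
This settles $j=1$. For $j=2$, as the weights are bounded, it remains to show that the indicators in $S_{2,T}$ and in (\ref{eq:lemma}) differ at $o_p(\sqrt T)$ dates, uniformly in $\tau$.

By J and K2, both $\tilde\theta_T$ and $\hat\theta_{2,T}$ are uniformly $O_p(1)$. By Lemma A.1, outside an event whose limiting probability is arbitrarily small for a large constant $B$, we therefore have for all $t$ and $\tau$
\begin{align*}
\tilde\theta_T(\tau)\in[-B,B]^d,\qquad|\hat Z_{t-1}'\hat\theta_T(\tau)-Z_{t-1}'\tilde\theta_T(\tau)|\le B(a_t+r_t).
\end{align*}
Suppose K4(a) holds. Choose constants $\varepsilon_T\to0$ so slowly that $\varepsilon_T^{-2}\sum r_t^2=o_p(T^{-1/2})$. Setting aside the dates with $r_t>\varepsilon_T/\sqrt T$, we bound the number of differing indicators by
\begin{align*}
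\frac{T}{\varepsilon_T^2}\sum r_t^2+\sup_{u\in[-B,B]^d}\sum\one\Big(|y_t-Z_{t-1}'u|\le B\big(a_t+\varepsilon_T/\sqrt T\big)\Big).
\end{align*}
The first term is $o_p(\sqrt T)$. So is the second, by Lemma A.2($ii$) with $\mathcal H_t=\mathcal G_t$. Indeed, $a_t$ is predictable for this filtration, $\sum a_t^2=o_p(1)$, and we may take $L_t$ to be $\Vert I_{t-1}\Vert$ plus the supremum of the conditional density.

Under K4(b), $\sum a_t^2=o_p(T^{-1/2})$. The same argument then applies with $(0,a_t+r_t)$ in place of $(a_t,r_t)$, using $\mathcal H_t=\mathcal F_t$ and K3.\done

\medskip
\textbf{Proof of Theorem 1.} Let $u=(\xi,h,b)$ range over a box whose interior contains the compact set $U_0=\Upsilon\times\{\Id\}\times\theta(\mathcal T)$. Apply Lemma A.2 with $\mathcal H_t=\mathcal F_t$, weights $w_t(\xi,h)$, thresholds $Z_{t-1}'b$ and $L_t=C(\Vert I_{t-1}\Vert+\sup_yf_{t-1}(y))$. Put
\begin{align*}
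\Gamma_t(u)=w_t(\xi,h)f_{t-1}(Z_{t-1}'b)Z_{t-1},\qquad G_T(u)=T^{-1}\sum\Gamma_t(u).
\end{align*}
By G1, the conditional distribution function of $y_t$ equals $\tau$ at $Z_{t-1}'\theta(\tau)$. Adding and subtracting its value at $Z_{t-1}'\tilde\theta_T(\tau)$ in (\ref{eq:lemma}) gives
\begin{align*}
S_{j,T}(\nu)=W_T\big(\xi,H,\tilde\theta_T(\tau)\big)-\Big[\int_0^1G_T\big(\xi,H,\theta(\tau)-sT^{-1/2}Q_T(\tau)\big)\,ds\Big]'Q_T(\tau)+o_p(1).
\end{align*}
By J and K2, $\sup\Vert Q_T\Vert=O_p(1)$, and the arguments of $W_T$ and $G_T$ are uniformly within $o_p(1)$ of $u_\nu=(\xi,\Id,\theta(\tau))$. By Lemma A.2($i$), the first term is uniformly $W_T(u_\nu)+o_p(1)$, and $W_T(u_\nu)=S_T^0(\nu)$.

For the second term, note that $\Gamma_t$ has the integrable envelope $CL_t^2$ and is a.s.\ continuous at each point of $U_0$. Given $\varepsilon>0$, dominated convergence and compactness provide finitely many open balls covering $U_0$, on each of which the oscillation of $\Gamma_t$ has mean below $\varepsilon$. Apply the ergodic theorem to these oscillations and to $\Gamma_t$ at the centres. This gives $\Vert G_T(u)-E\Gamma_1(v)\Vert\le2\varepsilon+o_p(1)$, uniformly over $u,v$ in a common ball, and hence over $v\in U_0$ and $u$ within some fixed distance of $v$. Since $E\Gamma_1(u_\nu)=G(\nu)$, the integral is uniformly $G(\nu)+o_p(1)$. This proves (\ref{eq:expansion}).

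By G1 and J, any finite linear combination of coordinates of $(S_T^0,Q_T)$ is, up to $o_p(1)$, a normalised sum of stationary, ergodic, square integrable martingale differences. The finite-dimensional limits are therefore jointly Gaussian and centred. The formulae for $Cov_\infty$ and $Cov_Q$ follow because G1 and G2 give
\begin{align*}
E[\psi_t(\tau_1)\psi_t(\tau_2)\mid\mathcal F_{t-1}]=\min\{\tau_1,\tau_2\}-\tau_1\tau_2 .
\end{align*}
The process $S_T^0(\nu)=W_T(u_\nu)$ is asymptotically tight by Lemma A.2($i$) and the continuity of $\theta$, and $Q_T$ is asymptotically tight by J. Hence the pair converges weakly. As $G$ is bounded, (\ref{eq:expansion}) and continuous mapping give the limit $S_{j,\infty}-G'Q$, whose covariance is (\ref{eq:cov}).\done

\medskip
\textbf{Proof of Proposition 1.} In both cases the pairs $(F_t,\eta_t)$ are i.i.d., $F_t$ is bounded, and
\begin{align*}
E\eta_t=E[F_t\eta_t]=0,\qquad E\eta_t^2\le C/N,\qquad E\eta_t^8\le C/N^2 .
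\end{align*}
The original A and B are immediate. Error covariances vanish across dates and are at most $C/N$ within a date, which gives the original C1--C4 and E. The moment in C5 is at most $CN^2E\eta_t^8$, those in D and F2 are at most $NE\eta_t^2$, and that in F1 is at most $CN[(E\eta_t^2)^2+E\eta_t^4/T]$. All are bounded. The variable $\sqrt N\eta_t$ in F3 is standard normal in Case 1. In Case 2 it tends to zero in mean square, as does the sum in F4 in both cases; the assumptions permit a zero limiting variance. Assumptions G--I and K2--K3 hold because the model is linear, the regressors are bounded, the errors are normal and $\mathcal T$ is a single point.

\textit{Case 1.} The estimator is the sample median, which satisfies J. The statistic computed with the true factors has the centred limit of Theorem 1, as one sees by taking $e=0$ and $N=T^2$ there. By Taylor's theorem, the feasible statistic exceeds it by
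\begin{align*}
\sqrt{T/N}\;T^{-1}\sum\big[\one(\epsilon_t\le\hat\theta_T)-\tfrac12\big]\epsilon_t\,w'(F_{t-1})+O_p(\sqrt T/N).
\end{align*}
Replacing $\hat\theta_T$ by zero changes each summand by at most $C|\hat\theta_T|$. Since $E[\epsilon_t\one(\epsilon_t\le0)]=-\varphi(0)$, the difference converges in probability to the stated mean.

\textit{Case 2.} Here $\theta=(0,1)'$. For $v=(v_1,v_2)'$ in a bounded set and $T$ large,
\begin{align*}
J_t(v):=\one\big(y_t\le\hat Z_{t-1}'(\theta+v/\sqrt T)\big)=\one\big(\sqrt T\epsilon_t\le Z_{t-1}'v+g(F_{t-1})(1+v_2/\sqrt T)\big).
\end{align*}
This is an identity when $|\epsilon_t|\le\beta_T$, and otherwise both sides equal $\one(\epsilon_t\le0)$. Also $T^{-1/2}\sum|\eta_{t-1}|=O_p(\beta_T)=o_p(1)$. Apply Lemma A.2($i$) to $\epsilon_t$, with thresholds linear in $(1,F_{t-1},g(F_{t-1}))$, and expand the normal distribution function at zero. For any Lipschitz function $\gamma$, uniformly over bounded $v$,
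\begin{align}
\begin{split}
T^{-1/2}\sum\big[J_t(v)-\tfrac12\big]\gamma(\hat F_{t-1})={}&T^{-1/2}\sum\psi_t(\tfrac12)\gamma(F_{t-1})\\
&+\varphi(0)E\big[\gamma(F_0)\big(Z_0'v+g(F_0)\big)\big]+o_p(1).
\end{split}\label{eq:case2}
\end{align}
For $\gamma(x)=(1,x)'$, the left-hand side is a subgradient in $v$ of the convex median regression objective, and the term in $g$ vanishes. The subgradient thus equals $\varphi(0)M(v-v_T)+o_p(1)$, where
\begin{align*}
v_T=-[\varphi(0)M]^{-1}T^{-1/2}\sum\psi_t(\tfrac12)Z_{t-1}=O_p(1).
\end{align*}
With probability tending to one it points strictly outwards on any sphere of fixed radius about $v_T$. Every minimiser is therefore $v_T+o_p(1)$, which is J. Finally, (\ref{eq:case2}) with $\gamma=w$ gives the expansion (\ref{eq:expansion}) with the additional term $\varphi(0)E[w(F_0)g(F_0)]=\frac29\varphi(0)(\cosh(\pi/4)-1)$.\done

\end{document}
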